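# A short proof of the sharp price bound for Wasserstein transport subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Betz, Daßer and Roesel showed that a spectral choice of transport directions minimizes the first-order loss of robust value up to the sharp factor $2/(1+\rho)$. We give a simpler, self-contained proof of their theorem. The full Wasserstein ball contributes only a nonnegative offset common to all subspaces, so no upper estimate of its value is needed. This also lowers the finite-radius remainder and allows local curvature bounds. For sharpness, three quadratic losses in $\mathbb R^3$ and a comparison of two coordinate planes replace a limit over growing dimensions.

Keywords: Distributionally robust optimization, Wasserstein distance, subspace approximation, sharp approximation factor

## 1. Introduction

Given a finitely supported law $Q_0$ on $\mathbb R^d$ and a radius $\varepsilon\ge0$, the robust value of a decision $x$ with loss $\ell_x$ is

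$$\Phi_\varepsilon(x)=\sup\{\mathbb E_Q\ell_x:\ W_2(Q,Q_0)\le\varepsilon\},\tag{1}$$

where $W_2$ is the Euclidean 2-Wasserstein distance. Some of this value is lost if the atoms of $Q_0$ may move only along a subspace of displacement fields. Betz, Daßer and Roesel [1] choose one such subspace for several decisions by adding $m$ eigenvectors to a given base space. Their main theorem [1, Theorem 6] states that this choice is optimal to first order up to a factor $\alpha=2/(1+\rho)$, that the same factor holds at every radius up to a remainder $(1+\alpha)\overline M\varepsilon^2$, and that $\alpha$ is sharp. Here $\rho$ measures how much of each gradient the base contains, and $\overline M$ is an average curvature bound.

This letter proves all three statements with two simplifications. First, the value (1) does not depend on the subspace, and an inequality $a\le\alpha b$ with $\alpha\ge1$ survives when the same nonnegative number is added to $a$ and $b$. We therefore never bound (1) from above, and the remainder drops to $\alpha\overline M\varepsilon^2$. Second, sharpness can be read off a diagonal $3\times3$ matrix, with two prices whose ratio is exactly $\alpha t$ for a free parameter $t$ close to one.

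We know of no earlier proof besides that in [1]. The model, the spectral rule and the comparison of the price with a trace are taken from there, and we keep that comparison unchanged. Minimizing the trace is Ky Fan's principle [2], whose standard proof we include. First-order expansions of (1) appear in [3, 4], and projected gradients describe restricted transports in [5, Proposition 2] and [1, Proposition 4]. Zhu, Wu and Xie [6] bound a related gap for a fixed decision under low-rank matrix perturbations. The new ingredients here are the common offset and the example of fixed dimension. No result of these papers is assumed below.

## 2. Lost robust value up to a common offset

This section shows that the lost value is, up to a curvature term, an affine function of a first-order price. Only the sign of the intercept will matter in Section 3.

Let $Q_0=\sum_{j=1}^kq_j\delta_{z_j}$ with distinct atoms and $q_j>0$. Equip the space $L^2(Q_0)=(\mathbb R^d)^k$ of fields with the inner product $\langle u,v\rangle=\sum_jq_ju_j^\top v_j$, and let $P_V$ be the orthogonal projection onto a subspace $V$. A field $v$ moves $Q_0$ to $Q_v=\sum_jq_j\delta_{z_j+v_j}$. Pairing $z_j$ with $z_j+v_j$ shows that $W_2(Q_v,Q_0)\le\|v\|$.

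The candidates $x_1,\dots,x_N$ have positive weights $\omega_i$ summing to one. As in [1], each loss $\ell_i=\ell_{x_i}$ has a globally $M_i$-Lipschitz gradient. It thus grows at most quadratically, and (1) is finite. Put

$$g_i=(\nabla\ell_i(z_j))_j,\qquad \sigma_i=\|g_i\|,\qquad \overline M=\sum_i\omega_iM_i.$$

**Definition 1** (Lost value and price [1])**.** For a subspace $V\subseteq L^2(Q_0)$, let $\Phi^V_\varepsilon(x_i)=\sup\{\mathbb E_{Q_v}\ell_i: v\in V,\ \|v\|\le\varepsilon\}$ and

$$\Delta_\varepsilon(V)=\sum_i\omega_i\big(\Phi_\varepsilon(x_i)-\Phi_\varepsilon^V(x_i)\big),\qquad \delta(V)=\sum_i\omega_i\big(\sigma_i-\|P_Vg_i\|\big).$$

Each of these laws $Q_v$ is feasible in (1), so $\Delta_\varepsilon(V)\ge0$.

**Proposition 2** (Common offset)**.** *For each $\varepsilon\ge0$ there is a number $c_\varepsilon\ge0$ such that every subspace $V$ satisfies*

$$\Delta_\varepsilon(V)\le c_\varepsilon+\varepsilon\delta(V)\le\Delta_\varepsilon(V)+\overline M\varepsilon^2.\tag{2}$$

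*Proof.* For $\|v\|\le\varepsilon$, Taylor's inequality at the atoms gives

$$|\mathbb E_{Q_v}\ell_i-\mathbb E_{Q_0}\ell_i-\langle g_i,v\rangle|\le\tfrac12M_i\varepsilon^2.\tag{3}$$

Set $c_\varepsilon=\sum_i\omega_i\big(\Phi_\varepsilon(x_i)-\mathbb E_{Q_0}\ell_i-\varepsilon\sigma_i+\tfrac12M_i\varepsilon^2\big)$. The values (1) then cancel in

$$c_\varepsilon+\varepsilon\delta(V)-\Delta_\varepsilon(V)=\sum_i\omega_i\Big[\Phi^V_\varepsilon(x_i)-\mathbb E_{Q_0}\ell_i-\varepsilon\|P_Vg_i\|+\tfrac12M_i\varepsilon^2\Big].\tag{4}$$

The maximum of $\langle g_i,v\rangle$ over $v\in V$ with $\|v\|\le\varepsilon$ is $\varepsilon\|P_Vg_i\|$. By (3), the $i$th bracket therefore lies in $[0,M_i\varepsilon^2]$, which is (2). For $V=L^2(Q_0)$ we have $\delta(V)=0$, so $c_\varepsilon\ge\Delta_\varepsilon(V)\ge0$. □

## 3. The sharp bound

We next recall the spectral rule and prove the theorem. Fix a base subspace $S\subseteq L^2(Q_0)$ and an integer budget $m\ge0$. A space is *admissible* if it equals $S\oplus W$ with $W\subseteq S^\perp$ and $\dim W\le m$. In [1] the base contains the translations, that is, the constant fields. The bounds below hold for any base.

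**Definition 3** (Spectral rule [1])**.** Let $\beta_i=\|P_Sg_i\|$ and $h_i=g_i-P_Sg_i$. Define an operator $C$ on $L^2(Q_0)$ and a number $\rho$ by

$$Cv=\sum_{i:h_i\ne0}\frac{\omega_i}{\sigma_i+\beta_i}\langle h_i,v\rangle h_i,\qquad \rho=\min_{i:h_i\ne0}\frac{\beta_i}{\sigma_i},$$

with $C=0$ and $\rho=1$ if every $h_i$ vanishes. Take any orthonormal eigenbasis $u_1,u_2,\dots$ of $C$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, and put

$$r_m=\sum_{j>m}\lambda_j,\qquad W_m=\operatorname{span}\{u_j:j\le m,\ \lambda_j>0\},\qquad V_m=S\oplus W_m.$$

The range of $C$ lies in $S^\perp$, so $V_m$ is admissible. The next statement is [1, Theorem 6], with $\alpha$ in place of $1+\alpha$ in the remainder and with sharpness at a fixed size.

**Theorem 4** (Sharp price bound)**.** *Put $\alpha=2/(1+\rho)$, and let $V$ range over the admissible spaces. Then, for every $\varepsilon\ge0$,*

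$$\frac{r_m}{\alpha}\le\inf_V\delta(V)\le\delta(V_m)\le r_m,\tag{5}$$

$$\delta(V_m)\le\alpha\inf_V\delta(V),\tag{6}$$

$$\Delta_\varepsilon(V_m)\le\alpha\inf_V\Delta_\varepsilon(V)+\alpha\overline M\varepsilon^2.\tag{7}$$

*For each fixed $\rho\in[0,1)$, the ratio $\delta(V_m)/\inf_V\delta(V)$ comes arbitrarily close to $\alpha$. This happens for three equally weighted convex quadratic losses on $\mathbb R^3$, two atoms, the translation base and $m=2$.*

*Proof.* *First order.* Let $V=S\oplus W$ be admissible, and put $p_i=\|P_Vg_i\|\in[\beta_i,\sigma_i]$. Since $\|(I-P_W)h_i\|^2=\sigma_i^2-p_i^2$,

$$T(V):=\operatorname{tr}((I-P_W)C)=\sum_{i:h_i\ne0}\omega_i(\sigma_i-p_i)\,\frac{\sigma_i+p_i}{\sigma_i+\beta_i}.\tag{8}$$

Each fraction lies in $[1,\alpha]$, and $p_i=\sigma_i$ when $h_i=0$. Hence $\delta(V)\le T(V)\le\alpha\delta(V)$.

We also have $T(V)\ge r_m=T(V_m)$. This is clear if $r_m=0$. Otherwise, the numbers $\theta_j=\|P_Wu_j\|^2\in[0,1]$ sum to $\dim W\le m$, and

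$$T(V)-r_m=\sum_{j\le m}\lambda_j(1-\theta_j)-\sum_{j>m}\lambda_j\theta_j\ge\lambda_{m+1}\Big(m-\sum_j\theta_j\Big)\ge0.$$

Thus $\delta(V_m)\le r_m\le T(V)\le\alpha\delta(V)$, which gives (5) and (6).

*Finite radius.* Since $c_\varepsilon\ge0$ and $\alpha\ge1$, inequalities (2) and (6) give (7):

$$\Delta_\varepsilon(V_m)\le c_\varepsilon+\varepsilon\delta(V_m)\le\alpha\big(c_\varepsilon+\varepsilon\delta(V)\big)\le\alpha\big(\Delta_\varepsilon(V)+\overline M\varepsilon^2\big).$$

*Sharpness.* Let $Q_0$ be uniform on $\{\zeta,-\zeta\}$, where $\zeta=e_1+e_3\in\mathbb R^3$. Write $(b,h)$ for the field with values $b\pm h$ at $\pm\zeta$. Its squared norm is $\|b\|_2^2+\|h\|_2^2$. The translation base $S$ consists of the fields $(b,0)$, and we identify $(0,h)\in S^\perp$ with $h\in\mathbb R^3$. If $h^\top\zeta>0$, then $(b,h)$ is the gradient field of the convex quadratic

$$\ell(z)=b^\top z+\frac{(h^\top z)^2}{2h^\top\zeta}.\tag{9}$$

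Fix $t$ with $\sqrt{(1+\rho^2)/2}<t<1$ and put $s=4t(1-t)/(1-\rho^2)$. Take the three losses (9), each of weight $1/3$, with gradient fields

$$g_{1,2}=\big(\rho e_1,\ \sqrt{t^2-\rho^2}\,e_1\pm\sqrt{1-t^2}\,e_2\big),\qquad g_3=s\big(\rho e_1,\ \sqrt{1-\rho^2}\,e_3\big).$$

Their norms are $1,1,s$, each has $\beta_i/\sigma_i=\rho$, and on $S^\perp$

$$C=\frac\alpha3\operatorname{diag}\big(t^2-\rho^2,\ 1-t^2,\ 2t(1-t)\big).$$

The diagonal is positive and strictly decreasing, so $V_2=S\oplus\operatorname{span}\{e_1,e_2\}$. The projections of $g_1,g_2,g_3$ onto $V_2$ have norms $1,1,\rho s$. Their projections onto $V'=S\oplus\operatorname{span}\{e_1,e_3\}$ have norms $t,t,s$. Hence

$$\delta(V')=\tfrac23(1-t),\qquad \delta(V_2)=\tfrac13(1-\rho)s=\alpha t\,\delta(V').\tag{10}$$

By (5) the optimal price is positive, so $\delta(V_2)/\inf_V\delta(V)\ge\alpha t$. Now let $t\uparrow1$. □

The example uses both ends of the range of the fraction in (8). That fraction is one when a residual is discarded entirely, as $h_3$ is by $V_2$. It is close to $\alpha$ when a residual is almost retained, as $h_1$ and $h_2$ are by $V'$. The two planes have almost the same trace $T$, and so their prices differ by almost $\alpha$.

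Because the proof uses so little about the Wasserstein ball, it also gives the following extensions.

**Corollary 5** (Local curvature, other ambiguity sets, convex losses)**.** *Fix $\varepsilon\ge0$. Provided the values $\Phi_\varepsilon(x_i)$ are finite, (7) remains true if $\nabla\ell_i$ is $M_i$-Lipschitz only on each closed ball $B(z_j,\varepsilon/\sqrt{q_j})$, and if the supremum in (1) runs over any set of laws containing $\{Q_v:\|v\|\le\varepsilon\}$. For convex losses, the remainder can be halved.*

*Proof.* Proposition 2 uses only (3) and $\Delta_\varepsilon\ge0$. The first holds because $\|v\|\le\varepsilon$ forces $\|v_j\|_2\le\varepsilon/\sqrt{q_j}$, and the second follows from the inclusion. For convex losses, the expression inside the absolute value in (3) is nonnegative. After deleting the terms $\frac12M_i\varepsilon^2$ from $c_\varepsilon$, the $i$th bracket in (4) therefore lies in $[0,\frac12M_i\varepsilon^2]$. □

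## 4. Comparison with the original proof

The two proofs share the first-order step and the Taylor bound (3). Table 1 lists where they differ.

Table 1: Ingredients of the finite-radius and sharpness arguments.

| | Proof in [1] | This proof |
|---|---|---|
| Laws that must be estimated | all laws in the ball, through optimal couplings | only the laws $Q_v$ |
| Curvature bound used | global | near the atoms |
| Remainder | $(1+\alpha)\overline M\varepsilon^2$ | $\alpha\overline M\varepsilon^2$ |
| Size $(d,N,m)$ of the example | $(d,d,d-1)$ with $d\to\infty$ | $(3,3,2)$ |
| Competing added space | hyperplane orthogonal to a diagonal | coordinate plane |
| Ratio of the two prices | square-root quotient, expanded as $d\to\infty$ | exactly $\alpha t$ |

The estimate that has been removed is the upper bound from [1, Proposition 4],

$$\Phi_\varepsilon(x_i)\le\mathbb E_{Q_0}\ell_i+\varepsilon\sigma_i+\tfrac12M_i\varepsilon^2.\tag{11}$$

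It is not implicit in our argument, since it fails under the local hypothesis of Corollary 5. The reason, noted in [1], is that a small mass can travel far. For instance, take $Q_0=\delta_0$ on $\mathbb R$, $0<\varepsilon<1$ and $\ell(z)=\max\{|z|-1,0\}^2$. With the local constant $M=0$, the right side of (11) is zero. Yet moving the mass $\varepsilon^2/4$ to the point $2$ shows that $\Phi_\varepsilon\ge\varepsilon^2/4$.

## 5. An exact example and small radii

This section writes out one member of the family in Section 3 and then carries its sharpness over to the finite-radius bound.

For $\rho=0$ and $t=4/5$, the losses (9) at a point $y\in\mathbb R^3$ are

$$\ell_{1,2}(y)=\tfrac1{40}(4y_1\pm3y_2)^2,\qquad \ell_3(y)=\tfrac8{25}y_3^2,$$

and $C=\frac2{75}\operatorname{diag}(16,9,8)$. The spectral rule drops $e_3$ at the price $16/75$, whereas dropping $e_2$ costs $10/75$. The ratio is $8/5=\alpha t$.

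*Small radii.* As in [1], Theorem 4 expresses sharpness through the first-order prices. The factor in (7) is sharp too, and only this supplement uses (11). Assume the global curvature bounds. For any coupling $(Z,Y)$ of $Q_0$ and a law $Q$ in the ball, with $\tau^2=\mathbb E\|Y-Z\|_2^2$, the Taylor and Cauchy–Schwarz inequalities give

$$\mathbb E_Q\ell_i-\mathbb E_{Q_0}\ell_i\le\sigma_i\tau+\tfrac12M_i\tau^2.$$

Taking the infimum over couplings proves (11). Hence $0\le c_\varepsilon\le\overline M\varepsilon^2$, and (2) shows that $\Delta_\varepsilon(V)/\varepsilon\to\delta(V)$ as $\varepsilon\downarrow0$. If (7) held for our examples with a factor $\alpha'\ge0$ and any $o(\varepsilon)$ remainder, we would obtain $\delta(V_2)\le\alpha'\delta(V')$. By (10), this forces $\alpha'\ge\alpha t$ for all $t$ close to one, so $\alpha'\ge\alpha$.

## 6. Conclusions

We reproved the sharp approximation theorem of [1] from a trace comparison, Taylor's inequality at the atoms and one three-dimensional family of examples. Treating the unrestricted value as a common offset removes the analysis of general transport plans and gives a smaller remainder under weaker curvature assumptions. The examples show that the factor $2/(1+\rho)$ cannot be improved even for three candidates and two added directions. We have not determined the best factor for a single added direction or the best constant in the remainder.
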